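# A Short Proof of Stable Recovery and Separation of Structured Signals by a Gaussian Shift

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider the recovery of a structured signal and a structured corruption, each observed through its own Gaussian dictionary, in bounded noise. Li and Chen proved stable recovery guarantees for this problem, with and without prior information. Their proof, like the shorter standard route through Gordon's escape bound, rests on two theorems: the Gaussian min–max comparison inequality and Gaussian concentration. We prove both guarantees at full strength without either theorem. Along a known interpolation, we exhibit a shift of the Gaussian data under which a minimizer stays a minimizer, by the triangle inequality. The change of the Gaussian density under this shift gives one differential inequality, which contains both the recovery threshold and the failure probability. The proof is self-contained and needs no smoothing, integration by parts or covariance comparison.

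**INDEX TERMS** Convex optimization, corrupted sensing, escape through a mesh, Gaussian width, signal separation, tangent cone.

## I. INTRODUCTION

This paper concerns the observation model

$$\mathbf y=\Phi\mathbf x^*+\Psi\mathbf v^*+\mathbf e,\qquad \|\mathbf e\|_2\le\delta. \tag{1}$$

The dictionaries $\Phi\in\mathbb R^{n\times p}$ and $\Psi\in\mathbb R^{n\times q}$ are known, and the task is to estimate the structured vectors $\mathbf x^*\in\mathbb R^p$ and $\mathbf v^*\in\mathbb R^q$. The second vector may be a corruption or another signal.

Without the term $\Psi\mathbf v^*$, this is compressed sensing. Rudelson and Vershynin [11] analyzed sparse recovery from Gaussian measurements through Gordon's escape theorem [7]. Stojnic [12] obtained sharp estimates by duality, and Chandrasekaran *et al.* [2] extended the approach to atomic norms. Tropp [14] gives a concise account.

For corrupted measurements with $\Psi$ equal to the identity, Foygel and Mackey [5] gave guarantees in terms of the Gaussian complexity of tangent cones and the Gaussian distance to subdifferentials. Li and Chen [9, Theorems 1 and 2] obtained the corresponding guarantees when both dictionaries are Gaussian.

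The difficulty in these results is to bound a random matrix from below on a cone, with no loss in the leading constant. The established method has two stages. Gordon's comparison inequality [6] bounds the mean of the restricted minimum singular value, and Gaussian concentration then bounds its lower tail.

In this paper, we replace both stages by one elementary argument and deduce the two theorems of [9]. The main tools are the triangle inequality and the formula for a translated Gaussian density. No result from the references is used in the proofs.

Section II fixes the setting. Section III states the results and compares our proof with earlier ones. Section IV contains the proofs, and Section V concludes.

## II. PRELIMINARIES

### A. NOTATIONS

The Euclidean unit ball and sphere of $\mathbb R^m$ are $\mathbb B^m$ and $\mathbb S^{m-1}$. A random vector or matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables. We put $\mu_n=\mathbb E\|\mathbf h\|_2$ for a standard Gaussian $\mathbf h\in\mathbb R^n$, and we write $\|\cdot\|_F$ for the Frobenius norm.

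Let $\boldsymbol\xi$ be standard Gaussian in a Euclidean space, let $\mathbf a$ be a fixed vector of that space, and let $f\ge0$ be measurable. Expanding the square in the Gaussian density gives

$$\mathbb E f(\boldsymbol\xi+\mathbf a)=\mathbb E\Big[f(\boldsymbol\xi)\,e^{\langle\boldsymbol\xi,\mathbf a\rangle-\|\mathbf a\|_2^2/2}\Big]. \tag{2}$$

### B. PROBLEM FORMULATION

The pair $(\mathbf x^*,\mathbf v^*)$ is fixed, and all entries of $\Phi$ and $\Psi$ are independent $N(0,1/n)$ variables. Structure is measured by norms $\|\cdot\|_{\rm sig}$ and $\|\cdot\|_{\rm cor}$. The proofs apply unchanged to arbitrary finite convex functions in place of these norms.

If $\|\mathbf x^*\|_{\rm sig}$ or $\|\mathbf v^*\|_{\rm cor}$ is known in advance, one solves, respectively,

$$\min_{\mathbf x,\mathbf v}\big\{\|\mathbf v\|_{\rm cor}:\ \|\mathbf x\|_{\rm sig}\le\|\mathbf x^*\|_{\rm sig},\ \|\mathbf y-\Phi\mathbf x-\Psi\mathbf v\|_2\le\delta\big\} \tag{3}$$

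or

$$\min_{\mathbf x,\mathbf v}\big\{\|\mathbf x\|_{\rm sig}:\ \|\mathbf v\|_{\rm cor}\le\|\mathbf v^*\|_{\rm cor},\ \|\mathbf y-\Phi\mathbf x-\Psi\mathbf v\|_2\le\delta\big\}. \tag{4}$$

Otherwise one chooses $\lambda>0$ and solves

$$\min_{\mathbf x,\mathbf v}\big\{\|\mathbf x\|_{\rm sig}+\lambda\|\mathbf v\|_{\rm cor}:\ \|\mathbf y-\Phi\mathbf x-\Psi\mathbf v\|_2\le\delta\big\}. \tag{5}$$

The tangent cone and the subdifferential of $\|\cdot\|$ at $\mathbf x$ are

$$T=\{\mathbf a:\|\mathbf x+t\mathbf a\|\le\|\mathbf x\|\text{ for some }t>0\},$$

$$\partial\|\mathbf x\|=\{\mathbf z:\|\mathbf x+\mathbf a\|\ge\|\mathbf x\|+\langle\mathbf z,\mathbf a\rangle\text{ for all }\mathbf a\}.$$

The tangent cones of the two norms at $\mathbf x^*$ and $\mathbf v^*$ are denoted by $T_{\rm sig}$ and $T_{\rm cor}$.

**Definition 1** ([2], [5]): Let $C\subset\mathbb R^m$ be nonempty and let $\mathbf g\in\mathbb R^m$ be standard Gaussian. The Gaussian width $w$, complexity $\omega\ge0$ and distance $\eta\ge0$ of $C$ are defined by

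$$w(C)=\mathbb E\sup_{\mathbf z\in C}\langle\mathbf g,\mathbf z\rangle,\qquad \omega^2(C)=\mathbb E\Big(\sup_{\mathbf z\in C}\langle\mathbf g,\mathbf z\rangle\Big)^2,\qquad \eta^2(C)=\mathbb E\inf_{\mathbf z\in C}\|\mathbf g-\mathbf z\|_2^2.$$

## III. MAIN RESULTS

In both theorems, the event of success depends only on $(\Phi,\Psi)$. On that event the conclusion holds for every $\mathbf e$ with $\|\mathbf e\|_2\le\delta$.

### A. RECOVERY GUARANTEE WITH PRIOR INFORMATION

**Theorem 1:** Let $\epsilon>0$ and suppose that

$$\mu_n-\sqrt n\,\epsilon>\tau\ge\tau_1:=\sqrt{\omega^2(T_{\rm sig}\cap\mathbb B^p)+\omega^2(T_{\rm cor}\cap\mathbb B^q)}.$$

With probability at least $1-e^{-(\mu_n-\tau-\sqrt n\epsilon)^2/2}$, every solution $(\hat{\mathbf x},\hat{\mathbf v})$ of (3) or (4) satisfies

$$\sqrt{\|\hat{\mathbf x}-\mathbf x^*\|_2^2+\|\hat{\mathbf v}-\mathbf v^*\|_2^2}\le\frac{2\delta}{\epsilon}. \tag{6}$$

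**Remark 1:** Theorem 1 of [9] is the case $\tau=\tau_1+1/\sqrt{2\pi}$.

### B. RECOVERY GUARANTEE WITHOUT PRIOR INFORMATION

Fix $t_{\rm sig},t_{\rm cor}>0$, and write $\eta_{\rm sig}=\eta(t_{\rm sig}\,\partial\|\mathbf x^*\|_{\rm sig})$ and $\eta_{\rm cor}=\eta(t_{\rm cor}\,\partial\|\mathbf v^*\|_{\rm cor})$.

**Theorem 2:** Let $\lambda=t_{\rm cor}/t_{\rm sig}$ and $\epsilon>0$, and suppose that

$$\mu_n-\sqrt n\,\epsilon>\tau\ge\tau_2:=\sqrt{\eta_{\rm sig}^2+\eta_{\rm cor}^2}.$$

With probability at least $1-e^{-(\mu_n-\tau-\sqrt n\epsilon)^2/2}$, every solution of (5) satisfies (6).

**Remark 2:** Theorem 2 of [9] is the case $\tau=\eta_{\rm sig}+\eta_{\rm cor}+2\sqrt{2\pi}+1/\sqrt{2\pi}$.

**Remark 3:** When $\delta=0$ and $\mu_n>\tau$, letting $\epsilon\downarrow0$ in either theorem gives exact recovery with probability at least $1-e^{-(\mu_n-\tau)^2/2}$.

### C. COMPARISON WITH RELATED LITERATURE

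1): *The proof in [9].* Following [5], it applies Gordon's comparison inequality to two doubly indexed processes, with an extra Gaussian variable to equalize their variances. Two separate lemmas estimate the resulting auxiliary problems, one with the help of a further lemma from [5]. Gaussian concentration finishes the argument.

2): *The shortest earlier route that we know.* Treat $\mathbf G=\sqrt n\,[\Phi\ \Psi]$ as one standard Gaussian matrix and use Gordon's bound [7]: for a nonempty subset $\Omega$ of the sphere and $\beta>0$,

$$\mathbb P\Big\{\inf_{\mathbf u\in\Omega}\|\mathbf G\mathbf u\|_2\le\mu_n-w(\Omega)-\beta\Big\}\le e^{-\beta^2/2}. \tag{7}$$

Then apply the error bound and the polarity argument of [2], [12], [14]. We take this reduction from those works. It already gives $\tau_1$ and $\tau_2$, so we claim no novelty for the smaller thresholds.

All the difficulty lies in (7), which is usually derived from the comparison and concentration theorems [14, Proposition 3.3]. The usual proofs of the comparison theorem in turn handle the min–max through distributional derivatives or smooth approximation; see the account in [8]. We prove (7) directly, and neither theorem appears as an intermediate step.

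3): *The closest direct argument.* Up to parametrization, the interpolating family (8) below is the one used by Stojnic [13, Section 2]. He replaces the minimum by a log-sum-exp, integrates by parts in several groups of terms, and collects the results into a double sum of one sign. Removing the smoothing gives the bound on the mean. We keep the exact minimum and obtain the sign from the triangle inequality. The same step also gives the tail.

4): *Other precedents.* Geometric proofs of Slepian's inequality were given by Chartres [3] and Maurer [10]. Amelunxen and Lotz [1, Appendix B] adapted Maurer's reduction to a variant of Gordon's inequality, and they too differentiate an unsmoothed optimum. Their argument treats doubly indexed arrays by case distinctions and yields a comparison theorem, after which (7) still requires concentration. Our device of averaging the auxiliary variables *inside* an exponential comes from the martingale proof of Gaussian concentration [4].

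Our contribution is the explicit shift (9), together with its use to obtain the threshold and the tail at once.

### D. PROOF OUTLINE

We deform $\|\mathbf h\|_2-\langle\mathbf g,\mathbf u\rangle$, whose minimum over $\Omega$ has mean $\mu_n-w(\Omega)$, into $\|\mathbf G\mathbf u\|_2$. For each $\mathbf u$, the rate of change is the inner product of the Gaussian data with an explicit vector $\mathbf D_{\mathbf u}$.

Lemma 1 shows that a minimizer $\mathbf u$ remains a minimizer when the data move along $\mathbf D_{\mathbf u}$. By (2), this bounds the average rate of change at the minimizer from below, and integration gives (7) in Lemma 2. Each theorem then needs only a short estimate of a width.

## IV. SUPPORTING LEMMATA AND PROOFS OF MAIN RESULTS

We regard $\mathbf X=(\mathbf G,\mathbf h,\mathbf g)$ as a point of the Euclidean space $\mathbb R^{n\times d}\times\mathbb R^n\times\mathbb R^d$, with the entrywise inner product. For $\theta\in[0,\pi/2]$, write $s=\sin\theta$ and $c=\cos\theta$. For $\mathbf u\in\mathbb S^{d-1}$, define

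$$\mathbf r_{\mathbf u}=s\,\mathbf G\mathbf u+c\,\mathbf h,\qquad Z_{\mathbf u}=\|\mathbf r_{\mathbf u}\|_2-c\,\langle\mathbf g,\mathbf u\rangle. \tag{8}$$

Let $\mathbf k_{\mathbf u}=\mathbf r_{\mathbf u}/\|\mathbf r_{\mathbf u}\|_2$, or a fixed unit vector if $\mathbf r_{\mathbf u}=\mathbf 0$, and put

$$\mathbf D_{\mathbf u}=\big(c\,\mathbf k_{\mathbf u}\mathbf u^T,\ -s\,\mathbf k_{\mathbf u},\ s\,\mathbf u\big). \tag{9}$$

All these quantities are functions of $(\theta,\mathbf X)$. Whenever $\mathbf r_{\mathbf u}\ne\mathbf 0$,

$$\partial_\theta Z_{\mathbf u}=\langle\mathbf k_{\mathbf u},\,c\,\mathbf G\mathbf u-s\,\mathbf h\rangle+s\,\langle\mathbf g,\mathbf u\rangle=\langle\mathbf X,\mathbf D_{\mathbf u}\rangle. \tag{10}$$

The first lemma is deterministic.

**Lemma 1:** Let $\mathbf u,\tilde{\mathbf u}\in\mathbb S^{d-1}$ and $t\ge0$. Replacing $\mathbf X$ by $\mathbf X+t\mathbf D_{\mathbf u}$ leaves $\mathbf r_{\mathbf u}$ unchanged and does not decrease $Z_{\tilde{\mathbf u}}-Z_{\mathbf u}$.

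**Proof:** Put $\kappa=tsc\,(1-\langle\mathbf u,\tilde{\mathbf u}\rangle)\ge0$. The shift adds $-\kappa\mathbf k_{\mathbf u}$ to $\mathbf r_{\tilde{\mathbf u}}$. Taking $\tilde{\mathbf u}=\mathbf u$ shows that it fixes $\mathbf r_{\mathbf u}$. In

$$Z_{\tilde{\mathbf u}}-Z_{\mathbf u}=\|\mathbf r_{\tilde{\mathbf u}}\|_2-\|\mathbf r_{\mathbf u}\|_2+c\,\langle\mathbf g,\mathbf u-\tilde{\mathbf u}\rangle,$$

the first term therefore decreases by at most $\kappa$, the second is unchanged, and the third increases by exactly $\kappa$. □

**Lemma 2:** If $\mathbf G\in\mathbb R^{n\times d}$ is standard Gaussian, then (7) holds for every nonempty $\Omega\subset\mathbb S^{d-1}$ and every $\beta>0$.

**Proof:** Assume first that $\Omega$ is finite. Let $\mathbf X=(\mathbf G,\mathbf h,\mathbf g)$ be standard Gaussian and set

$$m_\theta(\mathbf G)=\mathbb E_{\mathbf h,\mathbf g}\min_{\mathbf u\in\Omega}Z_{\mathbf u},\qquad F(\theta)=\mathbb E\,e^{-\beta m_\theta(\mathbf G)}.$$

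At the endpoints, $m_0=\mu_n-w(\Omega)$ and $m_{\pi/2}(\mathbf G)=\min_{\mathbf u\in\Omega}\|\mathbf G\mathbf u\|_2$. We will show that

$$F'(\theta)\le\beta^2sc\,F(\theta),\qquad 0<\theta<\pi/2. \tag{11}$$

The variable $R=\|\mathbf G\|_F+\|\mathbf h\|_2+\|\mathbf g\|_2$ bounds $|Z_{\mathbf u}|$, $|\langle\mathbf X,\mathbf D_{\mathbf u}\rangle|$ and the Lipschitz constant of $Z_{\mathbf u}$ in $\theta$. Also, $\|\mathbf D_{\mathbf u}\|_2^2=1+s^2$. Since $R$ has exponential moments of all orders, $F$ is continuous on $[0,\pi/2]$, and dominated convergence justifies each differentiation under an expectation below.

*Step 1: Differentiate.* Fix $\theta\in(0,\pi/2)$. Let $A_{\mathbf u}$ be the set of $\mathbf X$ for which $\mathbf u$ is the unique minimizer of $Z$ over $\Omega$, and put

$$\rho_{\mathbf u}(\mathbf X)=\mathbf 1_{A_{\mathbf u}}(\mathbf X)\,e^{-\beta m_\theta(\mathbf G)}.$$

Because $c>0$, for every $\mathbf G$ and almost every $(\mathbf h,\mathbf g)$ the vectors $\mathbf r_{\mathbf u}$ are nonzero and the numbers $Z_{\mathbf u}$, $\mathbf u\in\Omega$, are distinct. At such a point, the minimizer is the same for all nearby $\theta$. Hence (10) gives

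$$F(\theta)=\sum_{\mathbf u\in\Omega}\mathbb E\rho_{\mathbf u}(\mathbf X),\qquad F'(\theta)=-\beta\sum_{\mathbf u\in\Omega}\mathbb E\big[\rho_{\mathbf u}(\mathbf X)\langle\mathbf X,\mathbf D_{\mathbf u}\rangle\big]. \tag{12}$$

*Step 2: Shift.* Fix $\mathbf u\in\Omega$ and $t\ge0$. By Lemma 1, the shift by $t\mathbf D_{\mathbf u}$ maps $A_{\mathbf u}$ into itself. It moves $\mathbf G$ a Frobenius distance $tc$, and (8) shows that $m_\theta$ is $s$-Lipschitz for this distance. Therefore

$$\rho_{\mathbf u}(\mathbf X+t\mathbf D_{\mathbf u})\ge e^{-\beta sct}\rho_{\mathbf u}(\mathbf X). \tag{13}$$

Let $V$ be the kernel of the linear map $\mathbf X\mapsto\mathbf r_{\mathbf u}$. By Lemma 1, $\mathbf D_{\mathbf u}\in V$. Moreover, $\mathbf D_{\mathbf u}$ is a function of $\mathbf r_{\mathbf u}$, so it depends only on the component of $\mathbf X$ in $V^\perp$. Conditionally on that component, $\mathbf D_{\mathbf u}$ is a constant vector of $V$, and the component of $\mathbf X$ in $V$ is standard Gaussian. Applying (2) in $V$ and then (13), we get

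$$\mathbb E\Big[\rho_{\mathbf u}(\mathbf X)\,e^{t\langle\mathbf X,\mathbf D_{\mathbf u}\rangle-t^2(1+s^2)/2}\Big]=\mathbb E\rho_{\mathbf u}(\mathbf X+t\mathbf D_{\mathbf u})\ge e^{-\beta sct}\,\mathbb E\rho_{\mathbf u}(\mathbf X).$$

Equality holds at $t=0$, so the right derivatives there satisfy

$$\mathbb E\big[\rho_{\mathbf u}(\mathbf X)\langle\mathbf X,\mathbf D_{\mathbf u}\rangle\big]\ge-\beta sc\,\mathbb E\rho_{\mathbf u}(\mathbf X).$$

Substituting this into (12) proves (11).

*Step 3: Integrate.* Since $\int_0^{\pi/2}sc\,d\theta=1/2$, inequality (11) gives $F(\pi/2)\le e^{\beta^2/2}F(0)$, that is,

$$\mathbb E\exp\Big(-\beta\inf_{\mathbf u\in\Omega}\|\mathbf G\mathbf u\|_2\Big)\le\exp\Big(\frac{\beta^2}{2}-\beta\big(\mu_n-w(\Omega)\big)\Big). \tag{14}$$

For infinite $\Omega$, apply (14) to increasing finite subsets whose union is dense in $\Omega$. Their widths are at most $w(\Omega)$, so monotone convergence gives (14) for $\Omega$. By Markov's inequality, the probability in (7) is at most $e^{\beta(\mu_n-w(\Omega)-\beta)}$ times the right side of (14). This product equals $e^{-\beta^2/2}$. □

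From now on, let $d=p+q$ and $\mathbf G=\sqrt n\,[\Phi\ \Psi]$, and split $\mathbf g=(\mathbf g_1,\mathbf g_2)\in\mathbb R^p\times\mathbb R^q$. Write $\boldsymbol\Delta=(\hat{\mathbf x}-\mathbf x^*,\hat{\mathbf v}-\mathbf v^*)$ for the error. In each of the three programs, both the true pair and the solution are feasible, so

$$\|\mathbf G\boldsymbol\Delta\|_2\le2\delta\sqrt n. \tag{15}$$

**Proof of Theorem 1:** We have $\|\hat{\mathbf x}\|_{\rm sig}\le\|\mathbf x^*\|_{\rm sig}$ and $\|\hat{\mathbf v}\|_{\rm cor}\le\|\mathbf v^*\|_{\rm cor}$, one by the constraint and the other by optimality. Thus $\boldsymbol\Delta$ lies in the deterministic cone $K=T_{\rm sig}\times T_{\rm cor}$. Let $\Omega=K\cap\mathbb S^{d-1}$. If $\Omega$ is empty, then $\boldsymbol\Delta=\mathbf 0$ and we are done. Otherwise put

$$W_1=\sup_{\mathbf a\in T_{\rm sig}\cap\mathbb B^p}\langle\mathbf g_1,\mathbf a\rangle,\qquad W_2=\sup_{\mathbf b\in T_{\rm cor}\cap\mathbb B^q}\langle\mathbf g_2,\mathbf b\rangle.$$

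Every $\mathbf u=(\mathbf a,\mathbf b)\in\Omega$ satisfies

$$\langle\mathbf g,\mathbf u\rangle\le\|\mathbf a\|_2W_1+\|\mathbf b\|_2W_2\le\sqrt{W_1^2+W_2^2}.$$

Jensen's inequality gives $w(\Omega)\le\tau_1\le\tau$.

Apply Lemma 2 with $\beta=\mu_n-\tau-\sqrt n\,\epsilon>0$. With probability at least $1-e^{-\beta^2/2}$,

$$\inf_{\mathbf u\in\Omega}\|\mathbf G\mathbf u\|_2>\mu_n-w(\Omega)-\beta\ge\sqrt n\,\epsilon. \tag{16}$$

On this event, (15) yields $\sqrt n\,\epsilon\|\boldsymbol\Delta\|_2\le\|\mathbf G\boldsymbol\Delta\|_2\le2\delta\sqrt n$, which is (6). □

**Proof of Theorem 2:** Let $C=(t_{\rm sig}\,\partial\|\mathbf x^*\|_{\rm sig})\times(t_{\rm cor}\,\partial\|\mathbf v^*\|_{\rm cor})$. For $\mathbf z\in C$, the definition of the subdifferential and optimality in (5) with $\lambda=t_{\rm cor}/t_{\rm sig}$ give

$$\langle\mathbf z,\boldsymbol\Delta\rangle\le t_{\rm sig}\big(\|\hat{\mathbf x}\|_{\rm sig}-\|\mathbf x^*\|_{\rm sig}\big)+t_{\rm cor}\big(\|\hat{\mathbf v}\|_{\rm cor}-\|\mathbf v^*\|_{\rm cor}\big)\le0.$$

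Thus $\boldsymbol\Delta$ lies in the deterministic cone $K=\{\mathbf u:\langle\mathbf z,\mathbf u\rangle\le0\text{ for all }\mathbf z\in C\}$. As before, we may assume that $\Omega=K\cap\mathbb S^{d-1}$ is nonempty. For $\mathbf u\in\Omega$ and $\mathbf z\in C$,

$$\langle\mathbf g,\mathbf u\rangle\le\langle\mathbf g-\mathbf z,\mathbf u\rangle\le\|\mathbf g-\mathbf z\|_2.$$

Jensen's inequality gives $w(\Omega)\le\eta(C)$. The squared distance to a product set is the sum of the squared distances to its factors, so $\eta(C)=\tau_2\le\tau$. Lemma 2 now gives (16) with the stated probability, and (15) gives (6). □

## V. CONCLUSION AND FUTURE WORK

Both recovery theorems of Li and Chen follow from a shift that preserves the minimizer of an interpolated problem. Lemma 1 and the density formula (2) do the work previously divided between Gordon's comparison inequality and Gaussian concentration.

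Lemma 1 uses the fact that all vectors multiplied by the Gaussian matrix have the same length. In the model of [5], only the signal part of the normalized error passes through that matrix, and its length varies. We have not treated that model, and it would be interesting to find an equally short argument for it.
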